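\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\theoremstyle{definition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\UR}{U\!R}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cost}{\mathrm{Cost}}

\title{A Simpler Proof of Optimal Supervisor Synthesis for Infinite-Step Opacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the enforcement of infinite-step opacity in finite, partially-observed discrete-event systems. The intruder knows the supervisor and sees the same events as it does, and no relation is assumed between controllable and observable events. Xie, Yin and Li showed how to decide whether opacity can be enforced in this setting and how to construct a maximally permissive supervisor. We give a shorter, self-contained proof. It computes no delayed state estimate. For each past instant it keeps one set, the present states of the runs that were non-secret at that instant, and opacity means that none of these sets becomes empty. For a plant with $n$ states, the bound on the number of information-states falls from $2^{n+2^{n^2}}$ to $2^{n+2^n}$, and an example shows that maximally permissive supervisors can need doubly exponential memory. The same proof, with a budget added to the state, solves the quantitative problem for non-negative integer revelation costs that vanish after a fixed delay, without value iteration.
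\end{abstract}

\begin{IEEEkeywords}
Discrete Event Systems, Infinite-Step Opacity, Supervisory Control, Maximal Permissiveness.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} observer who sees only some events of a system may still be able to deduce facts that were meant to stay hidden. \emph{Opacity} is the requirement that no such deduction is ever certain \cite{bryans}. In Discrete-Event Systems (DES) the hidden fact is usually a visit to a secret state. \emph{Infinite-step opacity} asks that each visit stay deniable forever, even though later observations may rule out explanations that once were plausible \cite{sh-ver,twoway}. A recent account of the area is \cite{overview}.

A system that is not opaque can sometimes be made so by a supervisor that disables events \cite{dubreil,sh-sup,uniform}. For infinite-step opacity, Saboori and Hadjicostis treated the case in which controllable events are observable \cite{sh-sup}. Xie, Yin and Li removed that assumption, for an intruder who knows the supervisor and shares its observations \cite{xyl}. Their main theorem gives a maximally permissive opacity-enforcing supervisor whenever opacity can be enforced. They also minimize a worst-case cost that penalizes early revelation of the secret.

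The proof in \cite{xyl} reconstructs all delayed state estimates. It stores a binary relation on plant states for each past instant, updates these relations with three special operators, and identifies them by induction. It then solves a safety game on a bipartite structure. The quantitative problem is solved on a second structure by value iteration, with a stopping bound taken from the literature.

In this paper, we prove both results in the same setting with less machinery. Call a run an \emph{alibi} for an instant if it agrees with the observation and was in a non-secret state at that instant. The secret is kept as long as every instant has an alibi. Whether an alibi can be continued depends only on its present state, so the state it started from can be forgotten. This has two consequences.
\begin{itemize}
\item
For the qualitative problem, the relations are replaced by sets, all updated by the ordinary observer step. One lemma about these sets and one extremal choice of a string give soundness, completeness and maximal permissiveness (Theorem~\ref{thm:main}). For a plant with $n$ states, the space of information-states has $2^{n+2^n}$ elements, against $2^{n+2^{n^2}}$ in \cite{xyl}. Example~\ref{ex:lower} shows that the second exponential cannot be removed.
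\item
For non-negative integer costs that vanish after a fixed delay, which include those solved in \cite{xyl}, the quantitative problem needs no second game argument. The proof of Theorem~\ref{thm:main} applies unchanged to any fixed budget, and a short counting argument bounds the budgets to be tried (Theorem~\ref{thm:quant}).
\end{itemize}
We also check that the two algorithms of \cite{xyl} choose from exactly the same decisions as ours. Hence their correctness theorems follow as well.

Several ideas used here come from earlier work. Balun and Masopust \emph{verify} infinite-step and $K$-step opacity by running the observer from the non-secret part of a state estimate \cite{bm1,bm2}. Our alibi sets are their sets, kept for all past instants at once and moved under the decisions of a supervisor. Pruning a game on information-states and then choosing locally maximal decisions is the method of Yin and Lafortune \cite{uniform}, which \cite{xyl} also follows; greedy maximal control goes back to \cite{online}. Storing a budget in the state, and bounding it by the number of states times the largest weight, is standard for energy games \cite{brim}. Our contribution is to show that these ingredients suffice, whereas the synthesis method surveyed in \cite[Sec.~3.1]{overview} still tracks the delayed estimates. The enforcement results of \cite{strong} and \cite{cui} concern other requirements, namely strong opacity and current-state opacity. No result of these papers is assumed below. Comparisons with \cite{xyl}, and its numbering, refer to the arXiv version.

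Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the qualitative problem. Section~\ref{sec:is} introduces alibi sets, and Section~\ref{sec:solve} proves the main theorem. Section~\ref{sec:quant} treats costs. Section~\ref{sec:orig} makes the link with the algorithms of \cite{xyl}, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{System Model}
The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with $n=|X|$ states and a partial transition function $\delta$, extended to strings. We abbreviate $\delta(x_0,s)$ to $\delta(s)$, and $\mathcal L(G)$ is the set of strings for which it is defined. Undefined values of $\delta$ are left out when sets are formed. The empty string is $\epsilon$. We write $s\le t$ if $s$ is a prefix of $t$, and $s<t$ if it is a proper prefix.

The alphabet has two unrelated partitions: $\Sigma=\Sigma_o\dot\cup\Sigma_{uo}$ into observable and unobservable events, and $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}$ into controllable and uncontrollable events. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events.

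A \emph{decision} is an element of $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$, and a \emph{supervisor} is any function $S:P(\mathcal L(G))\to\Gamma$. Its closed-loop language $L_S$ contains $\epsilon$, and for $e\in\Sigma$,
\[
se\in L_S\iff s\in L_S,\ se\in\mathcal L(G),\ e\in S(P(s)).
\]
The elements of $P(L_S)$ are the \emph{observations of $S$}. The prefixes of an observation are its \emph{instants}.

\subsection{Secret and Intruder}
Let $X_S\subseteq X$ be the set of secret states; it does not depend on the supervisor. The intruder knows $G$ and $S$ and sees the events of $\Sigma_o$. After an observation $\alpha$, its \emph{delayed state estimate} for an instant $\beta\le\alpha$ is
\begin{equation}\label{eq:est}
\hat X(\beta\mid\alpha)=\{\delta(s):st\in L_S,\,P(s)=\beta,\,P(st)=\alpha\}.
\end{equation}

\begin{mydef}
The instant $\beta$ is \emph{revealed at} $\alpha$ if $\hat X(\beta\mid\alpha)\subseteq X_S$. A supervisor enforces infinite-step opacity, or is \emph{opaque} for short, if no instant is revealed at any of its observations.
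\end{mydef}

\section{Qualitative Control Problem}\label{sec:prob}
The following is Problem~1 of \cite{xyl}.

\begin{myprob}\label{prob:qual}
Decide whether an opaque supervisor exists. If one does, construct an opaque supervisor $S$ that is \emph{maximally permissive}, i.e., no opaque $S'$ satisfies $L_S\subsetneq L_{S'}$.
\end{myprob}

The competitors $S'$ may use unbounded memory. We need only the usual observer operators. For $q\subseteq X$, $\gamma\in\Gamma$ and $\sigma\in\Sigma_o$, let
\begin{align*}
\UR_\gamma(q)&=\{\delta(x,u):x\in q,\ u\in(\Sigma_{uo}\cap\gamma)^*\},\\
R_{\gamma,\sigma}(q)&=\{\delta(x,\sigma):x\in\UR_\gamma(q)\}.
\end{align*}

\section{Alibi Sets and Their Flow}\label{sec:is}
\subsection{Notion of Information-State}
Fix a supervisor $S$ and an observation $\alpha$ of $S$, and put $\gamma=S(\alpha)$. Let $H(\alpha)$ be the set of strings in $L_S$ that have projection $\alpha$ and do not end with an unobservable event. These are the possible runs at the moment when $\gamma$ is issued. By the definition of $L_S$,
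\begin{equation}\label{eq:split}
L_S\cap P^{-1}(\alpha)=H(\alpha)\,(\Sigma_{uo}\cap\gamma)^*\cap\mathcal L(G).
\end{equation}
For $\beta<\alpha$, a string in $H(\alpha)$ is an \emph{alibi} for $\beta$ if it has a prefix $s$ with $P(s)=\beta$ and $\delta(s)\notin X_S$. Define
\begin{align*}
C(\alpha)&=\{\delta(h):h\in H(\alpha)\},\\
A(\beta,\alpha)&=\{\delta(h):h\in H(\alpha)\text{ is an alibi for }\beta\},\quad\beta<\alpha,\\
A(\alpha,\alpha)&=\UR_\gamma(C(\alpha))\setminus X_S.
\end{align*}
We call the sets $A(\beta,\alpha)$, $\beta\le\alpha$, the \emph{alibi sets}. Only $A(\alpha,\alpha)$ depends on $\gamma$. The \emph{information-state} at $\alpha$ is
\[
y_S(\alpha)=\bigl(C(\alpha),\{A(\beta,\alpha):\beta<\alpha\}\bigr)\in Y:=2^X\times2^{2^X}.
\]
Every supervisor starts at $y_0=(\{x_0\},\emptyset)$. The pairs $(y_S(\alpha),S(\alpha))$, over all observations $\alpha$, are the \emph{pairs of $S$}.

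\subsection{Information-State Updating Rule}
For $y=(C,\A)\in Y$ and $\gamma\in\Gamma$, the set of \emph{active} events is
\[
E(y,\gamma)=\{e\in\gamma:\delta(x,e)\text{ is defined for an }x\in\UR_\gamma(C)\}.
\]
Let $\A_\gamma=\A\cup\{\UR_\gamma(C)\setminus X_S\}$. The pair $(y,\gamma)$ is \emph{safe} if $\emptyset\notin\A_\gamma$. Its \emph{successors} are the states
\begin{equation}\label{eq:update}
f(y,\gamma,\sigma)=\bigl(R_{\gamma,\sigma}(C),\{R_{\gamma,\sigma}(A):A\in\A_\gamma\}\bigr)
\end{equation}
with $\sigma\in E(y,\gamma)\cap\Sigma_o$.

\begin{myexm}
Let $x_0=0$ and $X_S=\{2\}$, with transitions
\[
0\xrightarrow{o}2\xrightarrow{o}4\xrightarrow{o}4,\qquad
0\xrightarrow{a}1\xrightarrow{o}3\xrightarrow{o}5\xrightarrow{a}4,
\]
where $\Sigma_o=\{o\}$ and $\Sigma_c=\{a\}$. If $a\in S(\epsilon)$, then $A(o,o)=\{3\}$ and $A(o,oo)=\{5\}$. Next, $A(o,ooo)$ is $\{4\}$ if $a\in S(oo)$ and is empty otherwise. Thus a later decision settles whether the visit to state $2$ is revealed, and the set $\{5\}$ is all that must be remembered about that visit.
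\end{myexm}

\subsection{Property of the Information-State}
\begin{mylem}\label{lem:alibi}
Let $\alpha$ be an observation of $S$, $\gamma=S(\alpha)$ and $\beta\le\alpha$.
\begin{enumerate}[(a)]
\item $\beta$ is revealed at $\alpha$ if and only if $A(\beta,\alpha)=\emptyset$.
\item If $\sigma\in\Sigma_o$ and $\alpha\sigma$ is an observation of $S$, then $C(\alpha\sigma)=R_{\gamma,\sigma}(C(\alpha))$ and $A(\beta,\alpha\sigma)=R_{\gamma,\sigma}(A(\beta,\alpha))$.
\end{enumerate}
\end{mylem}
\begin{proof}
(a) By \eqref{eq:split}, $\hat X(\alpha\mid\alpha)=\UR_\gamma(C(\alpha))$, which settles the case $\beta=\alpha$. If $\beta<\alpha$, the string $t$ in \eqref{eq:est} contains an observable event. Cutting $t$ after its last observable event leaves $s$ unchanged and puts $st$ in $H(\alpha)$. So $\hat X(\beta\mid\alpha)$ has a non-secret element exactly when $H(\alpha)$ contains an alibi for $\beta$.

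(b) Here $\sigma\in\gamma$. By \eqref{eq:split}, $H(\alpha\sigma)$ consists of the strings $hu\sigma\in\mathcal L(G)$ with $h\in H(\alpha)$ and $u\in(\Sigma_{uo}\cap\gamma)^*$. This gives the formula for $C$. It also gives the formula for $A$ when $\beta<\alpha$, because $hu\sigma$ and $h$ then have the same prefixes with projection $\beta$. When $\beta=\alpha$, those prefixes of $hu\sigma$ are the strings $hu_1$ with $u=u_1u_2$. The non-secret states of the form $\delta(hu_1)$ make up $A(\alpha,\alpha)$, and the remainders $u_2\sigma$ take this set to $R_{\gamma,\sigma}(A(\alpha,\alpha))$.
\end{proof}

The synthesis proof uses only the following four facts.

\begin{mypro}\label{pro:is}
Let $\alpha$ be an observation of $S$, $y=y_S(\alpha)$ and $\gamma=S(\alpha)$.
\begin{enumerate}[(P1)]
\item $y$ is determined by $\alpha$ and the strings $se\in L_S$ with $e\in\Sigma$ and $P(s)<\alpha$.
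\item $e\in E(y,\gamma)$ if and only if $se\in L_S$ for some $s$ with $P(s)=\alpha$.
\item For $\sigma\in\Sigma_o$, $\alpha\sigma$ is an observation of $S$ if and only if $\sigma\in E(y,\gamma)$, and then $y_S(\alpha\sigma)=f(y,\gamma,\sigma)$.
\item $S$ is opaque if and only if all its pairs are safe.
\end{enumerate}
\end{mypro}
\begin{proof}
The state $y$ is defined from $H(\alpha)$, whose non-empty members have the form in (P1). By \eqref{eq:split}, the strings of $L_S$ with projection $\alpha$ end in exactly the states of $\UR_\gamma(C(\alpha))$, which gives (P2). Then (P3) follows from (P2) and Lemma~\ref{lem:alibi}(b), and (P4) is Lemma~\ref{lem:alibi}(a).
\end{proof}

\section{Solving the Qualitative Synthesis Problem}\label{sec:solve}
\subsection{Closed Sets of Pairs}
For $W\subseteq Y\times\Gamma$, write $W(y)=\{\gamma:(y,\gamma)\in W\}$.

\begin{mydef}
$W$ is \emph{closed} if every pair in $W$ is safe and each of its successors $y'$ has $W(y')\ne\emptyset$.
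\end{mydef}

A union of closed sets is closed, so there is a largest closed set $W^*$. To compute it, start with all safe pairs and keep deleting any pair that has a successor with no decision left. What remains is closed, and no member of a closed set can be the first of that set to be deleted.

\subsection{Supervisor Synthesis Algorithm}
\begin{algorithm}
$y\gets y_0$\;
\While{true}{
choose $\gamma\in W^*(y)$ such that $E(y,\gamma)$ is maximal under inclusion, and issue $\gamma$\;
wait for an event $\sigma\in E(y,\gamma)\cap\Sigma_o$\;
$y\gets f(y,\gamma,\sigma)$\;
}
\caption{The supervisor $S^*$}\label{alg}
\end{algorithm}

\begin{mythm}\label{thm:main}
An opaque supervisor exists if and only if $W^*(y_0)\ne\emptyset$. In that case Algorithm~\ref{alg} defines an opaque and maximally permissive supervisor $S^*$, however ties are broken at each observation.
\end{mythm}
\begin{proof}
\emph{Completeness.} By (P3) and (P4), the pairs of an opaque supervisor $S'$ form a closed set. Hence
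\begin{equation}\label{eq:inW}
S'(\alpha)\in W^*(y_{S'}(\alpha))\quad\text{for all }\alpha\in P(L_{S'}).
\end{equation}
Taking $\alpha=\epsilon$ gives $W^*(y_0)\ne\emptyset$.

\emph{Soundness.} Let $W^*(y_0)\ne\emptyset$. Since $W^*$ is closed, the algorithm always has a decision to choose. Let $S^*$ issue these decisions on the event sequences that the algorithm can read, and any decisions elsewhere. By (P3) and induction, these sequences are the observations of $S^*$, and after $\alpha$ the variable $y$ holds $y_{S^*}(\alpha)$. So all pairs of $S^*$ are safe, and $S^*$ is opaque by (P4).

\emph{Maximality.} Suppose that $S'$ is opaque and $L_{S^*}\subsetneq L_{S'}$. Choose $se\in L_{S'}\setminus L_{S^*}$, $e\in\Sigma$, with $|P(s)|$ least and, subject to that, with $|s|$ least. Then $s\in L_{S^*}$, so $\alpha=P(s)$ is an observation of both supervisors and $e\notin S^*(\alpha)$. The two languages contain the same strings $s'e'$ with $P(s')<\alpha$. By (P1), both supervisors have the same information-state $y$ at $\alpha$. By (P2),
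\[
E(y,S^*(\alpha))\subseteq E(y,S'(\alpha)),
\]
and $e$ belongs to the right side only. Since $S'(\alpha)\in W^*(y)$ by \eqref{eq:inW}, this contradicts the choice of $S^*(\alpha)$.
\end{proof}

This solves Problem~\ref{prob:qual}. If ties are broken as a function of $y$, then $S^*$ is realized by a deterministic automaton that reads observations, outputs a decision at each state, and has at most $2^{n+2^n}$ states.

\begin{remark}\label{rem:active}
Decisions must be compared through their active events, as a footnote in \cite{xyl} also prescribes. Consider $0\xrightarrow{a}1\xrightarrow{o}2$ with $X_S=\{2\}$, $\Sigma_o=\{o\}$ and both events controllable. Then $W^*(y_0)=\{\emptyset,\{a\},\{o\}\}$. The decision $\{o\}$ is maximal as a set, yet it allows fewer strings than $\{a\}$.
\end{remark}

The next example is not used in any proof. It shows that a family of sets, and hence doubly exponential memory, is needed in general.

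\begin{myexm}\label{ex:lower}
Let $r\ge1$ and $J=\{1,\dots,2r\}$. The plant has the $n=4r+2$ states $x_0,x_1$ and $v_i,w_i$ $(i\in J)$. Only the $v_i$ are non-secret. Distinct unobservable, uncontrollable events lead from $x_0$ to $x_1$ and to each $v_i$. The other events are observable and controllable:
\begin{itemize}
\item $a_j$ $(j\in J)$ is a self-loop at all states except $x_0$ and $v_j$;
\item $d_j$ $(j\in J)$ is a self-loop at all states except $x_0$ and $w_j$;
\item $\#$ takes $x_1$ to $x_0$, and takes $v_i$ and $w_i$ to $w_i$.
\end{itemize}
Every string of observable events is possible, by way of $x_0$ and $x_1$. The estimates along an observation do not depend on the supervisor. So there is a largest opaque closed-loop language, obtained by disabling an event exactly when it would reveal an instant, and every solution of Problem~\ref{prob:qual} generates it.

For an $r$-element set $I\subseteq J$, the \emph{block} of $I$ lists the events $a_j$, $j\notin I$, and then $\#$. Each alibi set created during this block becomes $\{w_i:i\in I\}$, and later blocks leave it unchanged. Observe the blocks of all members of a family $\mathcal F$ of $r$-element sets, and then the events $d_j$, $j\in I$. An alibi set becomes empty exactly when $I$ contains a member of $\mathcal F$, that is, when $I\in\mathcal F$. An automaton realizing a solution must therefore reach different states for different families. It has at least $2^{\binom{2r}{r}}=2^{2^{\Omega(n)}}$ states.
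\end{myexm}

\section{Quantifying Secret-Revelation-Time}\label{sec:quant}
\subsection{Problem Formulation}
Fix $N\ge1$ and a function $c:\mathbb N\to\mathbb N$ with $c(k)=0$ for $k\ge N$. An instant $\beta$ is \emph{first revealed} at $\alpha$ if it is revealed at $\alpha$ and at no $\alpha'$ with $\beta\le\alpha'<\alpha$. The \emph{charge} $p_S(\alpha)$ is the sum of $c(|\alpha|-|\beta|)$ over these instants, and
\[
\Cost(S)=\sup_{\alpha\in P(L_S)}\ \sum_{\alpha'\le\alpha}p_S(\alpha').
\]
This is the cost of \cite{xyl}, with its terms grouped by the time of revelation. The solution there is written for $c(k)=\max\{N-k,0\}$, and is noted to extend to costs that decrease to zero in finitely many steps. We do not need $c$ to be monotone.

\begin{myprob}\label{prob:quant}
Decide whether some supervisor has finite cost. If one does, construct a supervisor $S$ of least cost such that no $S'$ of the same cost satisfies $L_S\subsetneq L_{S'}$.
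\end{myprob}

\subsection{Augmented Information-State}
We label each alibi set with its age. The \emph{timed state} at $\alpha$ is $\theta_S(\alpha)=(C(\alpha),\A)$, where $\A$ lists $(A(\beta,\alpha),|\alpha|-|\beta|)$ for the instants $\beta<\alpha$ that have $|\alpha|-|\beta|<N$ and were not revealed before $\alpha$. Initially it is $\theta_0=(\{x_0\},\emptyset)$. A timed state has at most one set of each age $1,\dots,N-1$, so there are at most
\[
m=2^n(2^n+1)^{N-1}
\]
timed states. For $\theta=(C,\A)$, put
\begin{align*}
\A_\gamma&=\A\cup\{(\UR_\gamma(C)\setminus X_S,\,0)\},\\
p(\theta,\gamma)&=\textstyle\sum_{(\emptyset,k)\in\A_\gamma}c(k),\\
g(\theta,\gamma,\sigma)&=(R_{\gamma,\sigma}(C),\A'),
\end{align*}
where $\A'$ lists $(R_{\gamma,\sigma}(A),k+1)$ for all $(A,k)\in\A_\gamma$ with $A\ne\emptyset$ and $k+1<N$. Always $p(\theta,\gamma)\le M:=c(0)+\dots+c(N-1)$.

Let $\theta=\theta_S(\alpha)$ and $\gamma=S(\alpha)$. By Lemma~\ref{lem:alibi}(a), the entries $(\emptyset,k)$ of $\A_\gamma$ correspond to the instants of age below $N$ that are first revealed at $\alpha$. Different instants have different ages, and older instants cost nothing. Together with Lemma~\ref{lem:alibi}(b), this gives
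\begin{equation}\label{eq:timed}
p_S(\alpha)=p(\theta,\gamma),\qquad\theta_S(\alpha\sigma)=g(\theta,\gamma,\sigma),
\end{equation}
the latter whenever $\alpha\sigma$ is an observation.

Now fix a budget $B\in\mathbb N$. For the rest of this section, the information-state is
\[
y_S(\alpha)=\Bigl(\theta_S(\alpha),\ B-\sum_{\alpha'<\alpha}p_S(\alpha')\Bigr),
\]
so $y_0=(\theta_0,B)$. For $y=(\theta,b)$ with $b\in\mathbb Z$, define $E(y,\gamma)$ from $C$ as before, call $(y,\gamma)$ \emph{safe} if $p(\theta,\gamma)\le b$, and let
\[
f(y,\gamma,\sigma)=\bigl(g(\theta,\gamma,\sigma),\ b-p(\theta,\gamma)\bigr).
\]
Closed sets and $W^*$ are defined as before and do not depend on $B$. The budget never increases, and it is non-negative in a safe pair. So the part of $W^*$ with $b\le B$ is computed by deletions from a finite set.

\begin{mypro}\label{pro:aug}
With these definitions, (P1)--(P4) hold when ``opaque'' is read as ``of cost at most $B$''.
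\end{mypro}
\begin{proof}
Apart from $\epsilon$, the strings named in (P1) include $H(\alpha)$ and all strings of $L_S$ whose projection is a proper prefix of $\alpha$. They therefore also determine the revelations before $\alpha$, and (P1) follows. (P2) is unchanged, and (P3) follows from \eqref{eq:timed}. Again by \eqref{eq:timed}, the pair at $\alpha$ is safe exactly when $\sum_{\alpha'\le\alpha}p_S(\alpha')\le B$, which gives (P4).
\end{proof}

\subsection{Quantitative Synthesis Algorithm}
It remains to bound the budgets that must be tried.

\begin{mylem}\label{lem:bound}
If some supervisor has finite cost, then some supervisor has cost at most $mM$.
\end{mylem}
\begin{proof}
Let $S$ have finite cost. For each timed state $\theta$ that $S$ reaches, choose an observation $\alpha_\theta$ reaching it that maximizes the amount already paid, $\phi(\theta)=\sum_{\alpha'<\alpha_\theta}p_S(\alpha')$. The maximum exists because these amounts are bounded integers. Put $\gamma_\theta=S(\alpha_\theta)$. For each active observable event $\sigma$, the state $\theta'=g(\theta,\gamma_\theta,\sigma)$ is reached by $S$ at $\alpha_\theta\sigma$, so
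\[
\phi(\theta')\ge\phi(\theta)+p(\theta,\gamma_\theta).
\]
Hence a supervisor can track the timed state and always issue $\gamma_\theta$ at $\theta$. Along any of its observations $\phi$ never decreases, and it increases after every positive charge. The positive charges thus occur at distinct timed states. There are at most $m$ of them, each at most $M$.
\end{proof}

\begin{mythm}\label{thm:quant}
Let $c:\mathbb N\to\mathbb N$ vanish from $N$ on. A supervisor of finite cost exists if and only if $W^*(\theta_0,B)\ne\emptyset$ for some $B\in\{0,\dots,mM\}$. The least such $B$ is the optimal cost, and Algorithm~\ref{alg} started at $y_0=(\theta_0,B)$ for this $B$ solves Problem~\ref{prob:quant}.
\end{mythm}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses only (P1)--(P4). By Proposition~\ref{pro:aug}, it shows that $W^*(\theta_0,B)\ne\emptyset$ exactly when some supervisor has cost at most $B$, and that Algorithm~\ref{alg} then gives one that is maximally permissive among them. By Lemma~\ref{lem:bound}, the least such $B$ is at most $mM$ if it exists. For this $B$, the supervisors of cost at most $B$ are the optimal ones.
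\end{proof}

\section{Recovering the Original Algorithms}\label{sec:orig}
Both problems are now solved. The theorems of \cite{xyl} are phrased in terms of two particular algorithms, so we check that they too are covered.

We first recall the construction. A \emph{$Y$-state} of \cite{xyl} is a pair $\eta=(C,D)$, where $D$ is a family of relations on $X$. The initial one, $\eta_0$, has $C=\{x_0\}$ and no relation.\footnote{This family is written $\{\emptyset\}$ in \cite{xyl}. The initial information-state and the examples there treat it as empty.} A decision $\gamma$ leads to a \emph{$Z$-state} $\zeta(\eta,\gamma)$. It records $\gamma$, replaces $C$ by $q=\UR_\gamma(C)$, applies $\UR_\gamma$ to the second coordinate of each relation, and adds the relation
\[
\{(x,x'):x\in q,\ x'\in\UR_\gamma(\{x\})\}.
\]
An active observable event $\sigma$ gives a successor $Y$-state, by applying $\delta(\cdot,\sigma)$ to $q$ and to all second coordinates. A relation is \emph{revealing} if all its first coordinates are secret.

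The qualitative algorithm deletes the $Z$-states that hold a revealing relation. It then repeatedly deletes $Y$-states with no decision left and $Z$-states that have lost a successor. The decisions that survive at $\eta$ are the \emph{allowed} ones.

The quantitative algorithm attaches an age to each relation. A $Z$-state is charged $c(k)$ for each revealing relation of age $k$. Revealing relations, and those that would reach age $N$, are dropped from its successors. Let $V^*$ be the limit of the non-decreasing sequence given by $V_0=0$ and
\begin{align*}
V_{j+1}(\eta)&=\min\nolimits_\gamma V_j(\zeta(\eta,\gamma)),\\
V_{j+1}(\zeta)&=\text{charge}(\zeta)+\max\nolimits_{\eta'}V_j(\eta'),
\end{align*}
where $\eta'$ ranges over the successors of $\zeta$ and $\max\emptyset=0$. If $V^*(\eta_0)$ is finite, the algorithm starts with the budget $b=V^*(\eta_0)$, allows $\gamma$ when $V^*(\zeta(\eta,\gamma))\le b$, and subtracts each charge from $b$. Both algorithms issue an allowed decision that is maximal in the sense of Remark~\ref{rem:active}.

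For a relation $\rho$, let
\[
\pi(\rho)=\{x':(x,x')\in\rho\text{ for some }x\notin X_S\}.
\]
Let $\pi(\eta)$ be obtained by applying $\pi$ to every relation of $\eta$, keeping $C$ and any ages.

\begin{mypro}\label{pro:orig}
The decisions allowed at $\eta$ are $W^*(\pi(\eta))$ in the qualitative case, and $W^*(\pi(\eta),b)$ in the quantitative case with budget $b$.
\end{mypro}
\begin{proof}
A relation is revealing exactly when its image is empty, and $\pi$ commutes with the operations on second coordinates. If $\pi(\eta)=(C,\A)$, the relations of $\zeta(\eta,\gamma)$ therefore map to the sets $\UR_\gamma(A)$ with $A$ listed in $\A_\gamma$. Also, $\UR_\gamma(A)$ is empty exactly when $A$ is. So $\pi$ preserves safety and charges, and carries successors to those given by \eqref{eq:update} or by $g$.

In the qualitative case, the pairs $(\pi(\eta),\gamma)$ with $\gamma$ allowed at $\eta$ thus form a closed set, and lie in $W^*$. Conversely, since $W^*$ is closed, none of the states $\zeta(\eta,\gamma)$ with $\gamma\in W^*(\pi(\eta))$ can be the first of them to be deleted.

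In the quantitative case, $V^*$ is a fixed point of the recursion, since the minima and maxima range over finite sets. So the pairs $((\pi(\eta),b),\gamma)$ with $V^*(\zeta(\eta,\gamma))\le b$ form a closed set. Conversely, since $W^*$ is closed, induction on $j$ shows that $V_j(\eta)\le b$ and $V_j(\zeta(\eta,\gamma))\le b$ whenever $\gamma\in W^*(\pi(\eta),b)$.
\end{proof}

In particular, $V^*(\eta_0)$ is the least $B$ with $W^*(\theta_0,B)\ne\emptyset$, and is infinite if there is none. Both algorithms of \cite{xyl} are therefore instances of Algorithm~\ref{alg}. Theorems~1 and~2 of \cite{xyl} follow from Theorem~\ref{thm:main}, and Theorem~4 of \cite{xyl} follows from Theorem~\ref{thm:quant}.

\section{Conclusion}\label{sec:con}
When the intruder knows the supervisor and shares its observations, enforcing infinite-step opacity amounts to keeping a family of observer sets non-empty. This gives a short proof of the synthesis theorem of Xie, Yin and Li. With a budget in the state, the same proof covers non-negative integer costs that vanish after a fixed delay. We have not treated costs that stay positive at every delay, or intruders whose observations differ from those of the supervisor.

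\end{document}
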